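# The sharp sample size for penalized interaction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical penalties are a standard tool for fitting regression models with interactions. For two-way models with $p$ main effects and $s$ active terms, Zhao and Leng proved the $\ell_1$ rate $s\sqrt{\log p/n}$ under a restricted eigenvalue condition. They verified that condition for $n\gtrsim (s\log p)^3$, under further assumptions on quadratic forms of the covariates. We determine how many observations these estimators need. If the main effects and errors are sub-Gaussian and the smallest population eigenvalue is bounded below, the same rate holds once $n\gtrsim s\log(es)\log p$, with no other condition on the design. For interactions of any fixed order $d$, the corresponding sample size is
$$s\{\log^{d-1}(es)\log p+\log^{d/2-1}(es)\log^{d/2}p\}.$$
For $s_0\le s\le\sqrt p$, with $s_0$ a constant, this order is also necessary, both for the restricted eigenvalue condition and for the estimators themselves, however they are tuned.

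*Keywords:* convergence rate; hierarchical penalty; higher-order interactions; restricted eigenvalue condition; sample complexity; sub-Gaussian design.

## 1. Introduction

A sparse linear model with $p$ covariates and $s$ nonzero coefficients can be estimated from far fewer than $p$ observations. Under the restricted eigenvalue (RE) condition of Bickel, Ritov and Tsybakov [1], the Lasso has $\ell_1$ error of order $s\sqrt{\log p/n}$. For a well-conditioned sub-Gaussian design, the RE condition holds when $n\gtrsim s\log p$ (Rudelson and Zhou [18]).

Many applications also call for products of covariates, and a product is usually admitted only together with its factors. Convex penalties that encourage this hierarchy were proposed by Zhao, Rocha and Yu [23], Radchenko and James [16], and Bien, Taylor and Tibshirani [2]. Zhao and Leng [22] gave a unified analysis for two-way interactions. Their main result, Theorem 2.1, gives the rate $s\sqrt{\log p/n}$ for sub-Gaussian main effects and errors, provided that $\log p=o(n^{1/3})$, the population eigenvalues are bounded above and below, and the RE condition holds. Their Theorem 3.1 verifies the RE condition for $n\gtrsim(s\log p)^3$ under two more assumptions, (A4) and (A5). The latter requires all standardized quadratic forms to be uniformly subexponential. They left higher-order interactions open.

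Later work on the RE condition offers two routes to a smaller sample size. The first assumes a small-ball or moment equivalence property for linear combinations of the columns; see Lecué and Mendelson [13], Oliveira [15], and Dirksen, Lecué and Rauhut [8]. This gives sample sizes of order $s\log p$. For interactions of dependent sub-Gaussian variables, however, the property can fail: a combination of $s$ columns may vanish outside an event of probability $O(1/s)$.

The second route assumes bounded entries. With $N$ columns bounded by $B$, Brugiapaglia, Dirksen, Jung and Rauhut [4] need $n\gtrsim B^2s\log^2(B^2s)\log N$, improving on [18]. For bounded orthonormal matrices, Burstein, Iosevich and Krause [5] recently reached the order $s\log s\log(N/s)$. An interaction design is unbounded, and truncating all its entries costs a factor $B^2\asymp\log^2(np)$. Thus even a bound of the latter form would give $s\log s\log^3p$ for two-way models. Kuchibhotla and Chakrabortty [12] allow unbounded entries, but under marginal tail assumptions their sample size is superlinear in $s$.

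This paper makes two contributions.

First, we prove the conclusion of [22, Theorem 2.1], for the same estimators and the same order of the tuning parameter, whenever
$$n\ge C\,s\log(es)\log p .$$
The RE assumption, the upper eigenvalue bound and the condition $\log p=o(n^{1/3})$ are removed, and (A4) and (A5) are not used. The result extends to interactions of every fixed order (Theorems 2.1 and 3.1). If (A4) and (A5) are kept, $n\ge Cs\log p$ suffices (Proposition 3.1).

Second, we prove a matching lower bound for every order (Theorem 2.2). In particular, the factor $\log s$ is necessary. Over sub-Gaussian covariates, these estimators need strictly more observations for two-way interactions than for main effects.

A related literature studies the error rate under assumed conditions on a fixed design. She, Wang and Jiang [19] proved oracle inequalities under an RE-type condition, and Ye and Yang [21] found minimax prediction rates under a sparse Riesz condition. Our concern is the sample size at which a random design supports such a rate.

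Section 2 states the upper and lower bounds for the estimators, and Section 3 treats the RE condition. Proofs are in Appendix A. Appendix B proves two auxiliary lemmas, and Appendix C lists two quoted facts.

## 2. A theory for penalized estimation with interactions of any order

Fix $d\ge2$ and let $p\ge\max(3,d)$. Let $\mathcal J$ be the family of nonempty subsets of $\{1,\dots,p\}$ with at most $d$ elements, so that $p_1=|\mathcal J|\le p^d$. For $x\in\mathbb R^p$, write $x_J=\prod_{j\in J}x_j$, with $x_\emptyset=1$.

Let $(X_i,\varepsilon_i)$, $i=1,\dots,n$, be i.i.d. As in [22], the columns are centered: $Z_i=(X_{iJ}-EX_{iJ})_{J\in\mathcal J}$. We write $X$ and $Z$ for generic copies. The model is
$$\mathbb Y=\mathbb Z\beta+\varepsilon,\qquad \mathbb Z=(Z_1,\dots,Z_n)^T,$$
and the estimator is any
$$\hat\beta\in\arg\min_\theta\Big\{\frac1{2n}\|\mathbb Y-\mathbb Z\theta\|_2^2+\lambda_nP_e(\theta)\Big\}.$$

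Put $\Sigma=\operatorname{cov}(Z)$, $\|v\|_\Sigma^2=v^T\Sigma v$, and $\|y\|_n=\|y\|_2/\sqrt n$ for $y\in\mathbb R^n$. Let $S$ be the support of $\beta$, with $|S|\le s$ and $s\ge1$. We call $S$ *hierarchical* if it contains every nonempty subset of each of its members. For $d=2$, this is strong hierarchy.

We use the following assumptions.

**(C1)** $E\exp(u^TX)\le\exp(K^2\|u\|_2^2/2)$ for all $u\in\mathbb R^p$, where $K\ge1$.

**(C2)** $\lambda_{\min}(\Sigma)\ge a>0$.

**(C3)** $\varepsilon_i$ is independent of $X_i$, and $E\exp(u\varepsilon_i)\le\exp(\sigma^2u^2/2)$ for all $u\in\mathbb R$, where $\sigma>0$.

**(C4)** $P_e$ is subadditive, and there are $L_1,L_2>0$ such that, for all $\theta$,
$$P_e(\theta)\ge P_e(\theta_S)+L_1\|\theta_{S^c}\|_1,\qquad P_e(\theta_S)\le L_2\|\theta_S\|_1 .$$

Assumptions (C1) and (C3) are the sub-Gaussian assumptions of [22]. The coordinates of $X$ need not be independent. Assumption (C2) is the lower half of their (A2), and (C4) covers their penalty class (A3). Throughout, $C$ and $c$ denote positive constants that depend only on $d,K,a,L_1,L_2$ and may change from line to line.

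**Example 1.** For $q>1$, let
$$P_e(\theta)=\sum_{J\in\mathcal J}\|(\theta_{J'})_{J'\supseteq J}\|_q .$$
For $d=2$, this is the penalty of [16, 23]. Suppose that $S$ is hierarchical. The group of a set $J\notin S$ contains no member of $S$, so it contributes zero to $P_e(\theta_S)$ and at least $|\theta_J|$ to $P_e(\theta)$. The other groups contribute at least as much to $P_e(\theta)$ as to $P_e(\theta_S)$. Also, $\|\theta\|_1\le P_e(\theta)\le(2^d-1)\|\theta\|_1$. Hence (C4) holds with $L_1=1$ and $L_2=2^d-1$.

**Example 2.** For $d=2$, the penalty of [2] is
$$P_e(\theta)=\sum_j\max\Big\{|\theta_j|,\sum_{k\ne j}|\theta_{jk}|\Big\}+\sum_{j<k}|\theta_{jk}| .$$
For hierarchical $S$, the same reasoning gives (C4) with $L_1=1$ and $L_2=3$. Again $\|\theta\|_1\le P_e(\theta)\le3\|\theta\|_1$.

For $n\ge t\ge\log p$, define
$$N_d(s,t)=s\big\{t\log^{d-1}(es)+t^{d/2}\log^{d/2-1}(es)\big\},\qquad
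\rho_n=\sqrt{\frac tn}+\frac{t^{d/2}\sqrt{\log(en/t)}}n .$$
When $d=2$, we have $N_2(s,t)\le2st\log(es)$ and $\rho_n\le2\sqrt{t/n}$. When $d\ge3$, we have $\rho_n\le C\sqrt{t/n}$ as soon as $n\ge t^{d-1}\log(et)$.

The usual analysis bounds $\|\mathbb Z^T\varepsilon/n\|_\infty$. This is too crude for large $p$, because for $d=2$ a single observation can contribute order $\log p/n$ to that norm. We instead charge the largest errors to the quadratic loss.

**Proposition 2.1.** *Assume (C1) and (C3), and let $n\ge t\ge\log p$. With probability at least $1-e^{-t}$, for all $v\in\mathbb R^{p_1}$,*
$$|v^T\mathbb Z^T\varepsilon|/n\le C\sigma\rho_n\|v\|_1+C\sigma\sqrt{t/n}\,\|\mathbb Zv\|_n .$$

Our main result is the following.

**Theorem 2.1.** *Assume (C1)–(C4), and let $t\ge\log p$. There are constants $C_1,C_2,C_3$, depending only on $d,K,a,L_1,L_2$, with the following property. If*
$$n\ge C_1N_d(s,t)\qquad\text{and}\qquad\lambda_n\ge C_2\sigma\rho_n,$$
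*then, with probability at least $1-2e^{-t}$, the error $v=\hat\beta-\beta$ satisfies*
$$\|v\|_1\le C_3s\lambda_n,\qquad \|v\|_2+\|v\|_\Sigma+\|\mathbb Zv\|_n\le C_3\sqrt s\,\lambda_n .$$

In particular, let $d=2$, let $S$ be hierarchical, and use either example with $\lambda_n=2C_2\sigma\sqrt{\log p/n}$. If $n\ge Cs\log(es)\log p$, then with probability at least $1-2/p$,
$$\|\hat\beta-\beta\|_1\le P_e(\hat\beta-\beta)\le C\sigma s\sqrt{\log p/n}.$$
For bounded $s$, this gives consistency whenever $\log p=o(n)$. The accompanying $\ell_2$ rate is minimax for $s\le\sqrt p$, even among models with main effects only [17].

The next theorem shows that the sample size cannot be reduced. Define the RE constant of [1] by
$$\kappa(k_0,s)=\min_{|T|\le s}\ \inf_{v\ne0:\ \|v_{T^c}\|_1\le k_0\|v_T\|_1}\frac{\|\mathbb Zv\|_n}{\|v_T\|_2}.$$

**Theorem 2.2.** *For each $d\ge2$, there are $K,a,c_0,s_0>0$, depending only on $d$, such that the following holds for $s_0\le s\le\sqrt p$. There exist a law of $X$ satisfying (C1) and (C2), and a hierarchical set $S$ with $|S|\le s$, such that whenever $n\le c_0N_d(s,\log p)$:*

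1. *With probability at least $0.9$, $\kappa(k_0,s)=0$ for all $k_0\ge1$.*
2. *For any error law satisfying (C3), there are vectors $\beta$ with support $S$ and arbitrarily large $\|\beta\|_1$ for which, with probability at least $0.8$,*
$$\|\hat\beta-\beta\|_1\ge\|\beta\|_1/2$$
*simultaneously for all $\lambda_n>0$ and all penalties with $\|\theta\|_1\le P_e(\theta)\le2^d\|\theta\|_1$.*

*For $d=2$, this law is symmetric and $\lambda_{\max}(\Sigma)$ is bounded by an absolute constant. It therefore satisfies (A2) and (A4) of [22].*

Part 2 covers the Lasso and both examples, with any data-driven tuning. Thus $N_d(s,\log p)$ is the exact order of their worst-case sample size in this range of $s$. The theorem concerns this class of estimators and is not an information-theoretic bound. We also do not claim that the second term of $\rho_n$ is optimal for $d\ge3$.

## 3. The RE condition

The main step toward Theorem 2.1 is a lower bound for the empirical norm.

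**Theorem 3.1.** *Assume (C1) and (C2). Let $r\ge1$, $t\ge\log p$ and $n\ge CN_d(r,t)$. With probability at least $1-e^{-t}$,*
$$\|\mathbb Zv\|_n\ge2^{-7}\|v\|_\Sigma\qquad\text{for all }v\text{ with }\|v\|_1\le\sqrt r\,\|v\|_\Sigma .$$
*In particular, $\kappa(k_0,s)\ge2^{-7}\sqrt a$ on this event if $r\ge(1+k_0)^2s/a$.*

The proof compares the level sets of $Z^Tv$ on two independent samples. Level-set arguments of this kind were used by Bourgain [3] and Haviv and Regev [11], and the saving of a logarithm by entropic descent is due to Burstein, Iosevich and Krause [5]. Lemma B.2 is a version for unbounded entries. It uses the second-order multiplicative update of Cesa-Bianchi, Mansour and Stoltz [6], which lets us replace the bound on the entries by a second moment weighted by $|v|$.

Applied directly, that lemma would still lose logarithmic factors. To avoid the loss, we call a covariate *heavy* if the terms containing it carry more than a fraction of about $\log^{-2}(er)$ of the $\ell_1$ budget. In terms with two light factors, the weighted second moment of those factors is bounded on almost all observations. The remaining terms combine into a few linear forms, each multiplied by heavy covariates, and can be bounded directly.

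Under the stronger assumptions of [22], the factor $\log(es)$ disappears.

**Proposition 3.1.** *Let $d=2$. In addition to (C1)–(C4), assume that $\|Z^Tv\|_{L_4}\le K_4\|v\|_\Sigma$ for all $v$. Then Theorem 2.1 holds with the sample size condition $n\ge C_1st$, where the constants also depend on $K_4$.*

The moment condition follows from (A2), (A4) and (A5) by [22, Lemma 3.1]. The RE bound behind Proposition 3.1 is the known small-ball argument [8, 13]. The new ingredient is Proposition 2.1, which avoids an additional requirement $n\gtrsim\log^2p$.

## Appendix A: Proofs of the main results

We use $e^t\ge p\ge3$ without comment.

### A.1. Proof of Proposition 2.1

Let $M^2=C\log(en/t)$ with $C$ large. Put $\varepsilon_i'=\varepsilon_i1\{|\varepsilon_i|\le\sigma M\}$ and $\varepsilon''=\varepsilon-\varepsilon'$. Apply Lemma B.1 to $\varepsilon/\sigma$, with $q=2$ and $x=2t$. With probability at least $1-e^{-2t}$,
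$$\|\varepsilon\|_2^2\le C\sigma^2n,\qquad\|\varepsilon''\|_2^2\le C\sigma^2t .$$

By (C1), $E\exp(|Z_J/C|^{2/d})\le2$ for every $J$. Condition on $\varepsilon$, apply Fact C.1 with $x=(d+3)t$, and take a union bound over $J$. With conditional probability at least $1-2e^{-3t}$,
$$\|\mathbb Z^T\varepsilon'\|_\infty\le C\big(\|\varepsilon\|_2\sqrt t+\sigma Mt^{d/2}\big).$$
The result follows from
$$|v^T\mathbb Z^T\varepsilon|\le\|v\|_1\|\mathbb Z^T\varepsilon'\|_\infty+\|\mathbb Zv\|_2\|\varepsilon''\|_2$$
and $e^{-2t}+2e^{-3t}\le e^{-t}$. ∎

### A.2. Proof of Theorem 2.1

Let $L_3=L_1+L_2+1$ and $r=\max\{1,4L_3^2s/(aL_1^2)\}$. Since $N_d(r,t)\le CN_d(s,t)$, the events of Proposition 2.1 and Theorem 3.1 both hold with probability at least $1-2e^{-t}$.

By (C4),
$$P_e(\beta)-P_e(\hat\beta)\le P_e(-v_S)-L_1\|v_{S^c}\|_1\le L_2\|v_S\|_1-L_1\|v_{S^c}\|_1 .$$
For large $C_2$, Proposition 2.1 gives
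$$|v^T\mathbb Z^T\varepsilon|/n\le\tfrac12L_1\lambda_n\|v\|_1+\tfrac14\|\mathbb Zv\|_n^2+\lambda_n^2 .$$
Comparing the objective at $\hat\beta$ and at $\beta$, we obtain
$$\tfrac14\|\mathbb Zv\|_n^2+\tfrac12L_1\lambda_n\|v\|_1\le(L_1+L_2)\lambda_n\|v_S\|_1+\lambda_n^2 .\tag{A.1}$$

If $\|v_S\|_1\le\lambda_n$, then (A.1) gives $\|v\|_1+\|\mathbb Zv\|_n\le C\lambda_n$. This suffices, since $\|v\|_2+\|v\|_\Sigma\le C\|v\|_1$.

Otherwise, the right side of (A.1) is at most $L_3\lambda_n\sqrt{s/a}\,\|v\|_\Sigma$. Hence $\|v\|_1\le\sqrt r\|v\|_\Sigma$, and Theorem 3.1 gives $\|v\|_\Sigma\le2^7\|\mathbb Zv\|_n$. Substituting in (A.1) yields $\|\mathbb Zv\|_n\le C\sqrt s\lambda_n$. The bounds on $\|v\|_\Sigma$, $\|v\|_2$ and $\|v\|_1$ follow in turn. ∎

### A.3. Proof of Theorem 2.2

Constants in this proof depend only on $d$, and not on $c_0\le1$. We take $s_0$ large.

**Step 1. The design.** Put $k=\lfloor2^{-d}s\rfloor$ and $\ell=\log k$. Let $\mathcal R$ be an event of probability $1/k$. Define $\zeta$ and $H=(H_1,\dots,H_{d-1})$ as follows.

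- On $\mathcal R^c$, $\zeta=0$ and the $H_m$ are independent random signs.
- On $\mathcal R$, the variables $\zeta,H_1,\dots,H_{d-1}$ are independent and symmetric. Here $\zeta$ is uniform on $[-1,1]$ and $|H_{d-1}|=\sqrt\ell$. For $m\le d-2$, $|H_m|$ equals $\sqrt\ell$ with probability $1/\ell$ and is zero otherwise.

Independently of these and of each other, take a vector $U$ of $k$ independent signs, a vector $\gamma\sim N(0,I_k-k^{-1}\mathbf 1\mathbf 1^T)$, and a standard Gaussian vector $G$ of length $p-2k-d+1$. Set
$$\chi=\gamma+\zeta\mathbf 1,\qquad U_j'=U_j\chi_j,\qquad X=(H,U,U',G).$$

We have $Ee^{H_m^2}\le e+1$. Thus each of the symmetric vectors $H$, $U$, $(U_j\gamma_j)_j$, $\zeta U$ and $G$ is sub-Gaussian with a constant depending only on $d$. Hölder's inequality gives (C1).

**Step 2. The eigenvalues.** Since $U_j^2=1$, every monomial has the form
$$X_J=H_{I_1}U_{I_2}G_{I_3}\chi_{I_4}.$$
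Here $I_4$ indexes the factors $U_j'$ in $J$, and $I_2$ is the symmetric difference of $I_4$ and the set indexing the factors $U_j$. The map $J\mapsto(I_1,I_2,I_3,I_4)$ is injective on $\mathcal J\cup\{\emptyset\}$.

Given $(\chi,1_{\mathcal R})$, the products $H_{I_1}U_{I_2}G_{I_3}$ are orthogonal and have second moments at least one. To prove (C2), it therefore suffices to show that $Eq(\chi)^2\ge c\|q\|^2$ for each multilinear polynomial $q$ of degree at most $d$. Here $\|q\|$ is the Euclidean norm of the coefficients, including the constant term.

Let $g\sim N(0,1)$ be independent of $\gamma$. For a univariate polynomial $\pi(y)=\sum_{m=0}^db_my^m$, equivalence of norms in dimension $d+1$ gives
$$E\pi(\sqrt k\zeta)^2\ge\tfrac12b_0^2+\frac ck\sum_{m=0}^db_m^2k^m\ge c\sum_{m=0}^db_m^2\ge cE\pi(g)^2 .$$
Apply this conditionally on $\gamma$ to $\pi(y)=q(\gamma+y\mathbf 1/\sqrt k)$. Since $\gamma+g\mathbf 1/\sqrt k\sim N(0,I_k)$, we get $Eq(\chi)^2\ge c\|q\|^2$.

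Now let $d=2$. The matrix $(EX_JX_{J'})_{J,J'\in\mathcal J}$ dominates $\Sigma$ and is block diagonal, with blocks indexed by $(I_1,I_2,I_3)$. The block in which all three sets are empty is
$$E\chi\chi^T=I_k-\tfrac2{3k}\mathbf 1\mathbf 1^T\preceq I_k .$$
In every other block $I_4\subseteq I_2$, so the block has size at most four and bounded entries. Thus $\lambda_{\max}(\Sigma)\le C$. Moreover, $X$ and $-X$ have the same law. Linear and quadratic forms are therefore uncorrelated, which gives (A4) of [22].

**Step 3. Interpolation by Gaussian columns.** Split the coordinates of $G$ into $d$ groups, each of size at least $p/(2d)$. Let $\mathbb G_1,\dots,\mathbb G_d$ be their data matrices. We claim that, with probability at least $0.95$,
$$\text{for all }m\le d\text{ and }z\in\mathbb R^n,\text{ there is }u\text{ with }\mathbb G_mu=z\text{ and }\|u\|_1\le\frac{4\|z\|_2}{\sqrt{\log p}}.\tag{A.2}$$
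This is the quotient property of Gaussian matrices [10, 20]; we include the short proof.

By duality, it suffices to show that $\|\mathbb G_m^Tx\|_\infty\ge\frac14\sqrt{\log p}$ for all unit vectors $x$. For a fixed $x$ and large $p$,
$$P\big(\|\mathbb G_m^Tx\|_\infty\le\tfrac12\sqrt{\log p}\big)\le(1-p^{-1/6})^{p/(2d)}\le e^{-p^{5/6}/(2d)}.$$
Since $s\le\sqrt p$, we have $n\le p^{2/3}$ for large $s_0$. We can therefore take a union bound over a $1/p$-net of the sphere with at most $(3p)^n$ points. By Markov's inequality, all Gaussian columns have norm at most $p/4$, except with probability $16n/p$. Passing from the net to the sphere then loses at most $1/4$. This proves (A.2).

**Step 4. A second representation of the signal.** Let $\beta^0$ have coefficient one on each of the $k$ terms $H_1\cdots H_{d-2}U_jU_j'$, and zero elsewhere. Let $S$ consist of all nonempty subsets of these terms. Then $S$ is hierarchical, $|S|\le2^dk\le s$, and
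$$Z^T\beta^0=k\zeta H_1\cdots H_{d-2}.$$
All monomials used in this step have mean zero, so centering does not affect them. We construct $\theta^0$, supported outside $S$, with $\mathbb Z\theta^0=\mathbb Z\beta^0$. The assumption on $n$ implies one of the following two cases.

*Case 1: $n\le Cc_0k\ell^{d-1}\log p$.* Put
$$z_i=k\zeta_i1\{H_{i1}\cdots H_{i,d-2}\ne0\}/H_{i,d-1}.$$
Then $E\|z\|_2^2\le nk\ell^{1-d}\le Cc_0k^2\log p$. Solve $\mathbb G_1u=z$ by (A.2), and let $\theta^0$ have coefficient $u_j$ on the term $H_1\cdots H_{d-1}G_j$. Then $\mathbb Z\theta^0=\mathbb Z\beta^0$. By Markov's inequality, $\|\theta^0\|_1\le C\sqrt{c_0}\,k$ outside a further event of probability $0.05$.

*Case 2: $n\le Cc_0k\ell^{d/2-1}\log^{d/2}p$.* Here we use columns that isolate single observations, a mechanism also found in the counterexamples of [13]. By (A.2), each Gaussian group represents the coordinate vector $e_i\in\mathbb R^n$ with $\ell_1$ cost at most $4/\sqrt{\log p}$. Multiplying these $d$ representations entrywise represents $e_i$ by $d$-way Gaussian interactions, with cost at most $4^d\log^{-d/2}p$. Also,
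$$E\|\mathbb Z\beta^0\|_1\le n\ell^{1-d/2}\le Cc_0k\log^{d/2}p .$$
Expanding $\mathbb Z\beta^0$ in the vectors $e_i$ gives $\theta^0$ with $\|\theta^0\|_1\le Cc_0k$, outside a further event of probability $0.05$.

Choose $c_0$ small. In either case, with probability at least $0.9$, (A.2) holds and $\|\theta^0\|_1\le2^{-d-2}k$. The null vector $\beta^0-\theta^0$ proves part 1.

**Step 5. The estimators.** Let $\beta=b\beta^0+\mathbf 1_S$ with $b>0$. By (A.2), $\varepsilon=\mathbb Z\theta^1$ for some $\theta^1$ with $\|\theta^1\|_1\le4\|\varepsilon\|_2$. The vector $\theta=b\theta^0+\mathbf 1_S+\theta^1$ fits $\mathbb Y$ exactly. Hence, for every $\lambda_n>0$,
$$\|\hat\beta\|_1\le P_e(\hat\beta)\le P_e(\theta)\le bk/4+2^d(s+4\|\varepsilon\|_2).$$
For all large $b$, the right side is at most $bk/2\le\|\beta\|_1/2$, outside a further event of probability $0.1$. This proves part 2. ∎

### A.4. Proof of Theorem 3.1

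We first choose a large constant $A\ge1$, and then a large constant $r_0\ge A$. Replacing $r$ by $\max(r,r_0)$ changes $N_d(r,t)$ by a bounded factor. We may therefore assume that $r\ge r_0$ and $n\ge AN_d(r,t)$. In this proof, $C$ and $c$ do not depend on $A$ or $r_0$. The notation $o(n)$ refers to $r\to\infty$ with $A$ fixed, uniformly in the remaining variables.

Put
$$\ell=\log(er),\qquad h=\lceil\ell^2\rceil,\qquad\Lambda=\frac n{Ar\ell^{d-1}} .$$
Then
$$t\le\Lambda,\qquad t^{d/2}\le\ell^{d/2}\Lambda,\qquad2n/\Lambda\le e^{(d+1)\ell}.\tag{A.3}$$
Let $M^2=64K^2(d+1)\ell$ and $M_0=\ell^{1/(4d)}$. Thus $1\le M_0\le M$ and $2ne^{-M^2/(64K^2)}\le\Lambda$. Write $\bar x_j=x_j1\{|x_j|\le M\}$ and $\bar x_J=\prod_{j\in J}\bar x_j$.

By homogeneity, it suffices to consider
$$\mathcal V=\{v:\|v\|_\Sigma=1,\ \|v\|_1\le\sqrt r\}.$$
Let $X_{n+1},\dots,X_{2n}$ be an independent second sample. Sums over $i$ run to $2n$ unless indicated otherwise.

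**Step 1. Four events.** Each of the following statements holds with probability at least $1-e^{-4t}$.

**(E1)** $\max_j\sum_i|X_{ij}|^d1\{|X_{ij}|>M\}\le C\ell^{d/2}\Lambda$.

**(E2)** $\max_j\sum_i\bar X_{ij}^{2d}1\{|X_{ij}|>M_0\}\le C(ne^{-cM_0^2}+\ell^{d-1}\Lambda)$.

**(E3)** For every $w\in\mathbb R^p$, the vector $(X_i^Tw)_{i\le2n}$ can be written as $y+z$ with $\|y\|_\infty\le4M\|w\|_2$ and $\|z\|_2\le C\sqrt\Lambda\|w\|_1$.

**(E4)** For every $\omega$ in $\Omega=\{\omega\in[0,1/h]^p:\sum_j\omega_j\le d\}$,
$$\#\Big\{i:\sum_j\omega_j\bar X_{ij}^4>C\Big\}\le C\ell\Lambda .$$

For (E1) and (E2), apply Lemma B.1 to each column with $x=5t$, and use (A.3).

For (E3), Fact C.2 provides, for each $k\le p$, a set $\mathcal N_k$ of at most $(5p)^k\le e^{3kt}$ vectors of norm at most one, such that $2\operatorname{conv}\mathcal N_k$ contains all $k$-sparse unit vectors. Apply Lemma B.1, with $q=2$ and $x=8kt$, to $(X_i^Tu)_i$ for each $u\in\mathcal N_k$. The total failure probability is at most $\sum_{k\ge1}e^{-5kt}\le e^{-4t}$. By convexity, for all $k$ and all $k$-sparse $w$,
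$$(X_i^Tw)_i\in2\|w\|_2\big(MB_\infty+C\sqrt{k\Lambda}\,B_2\big),$$
where $B_q$ is the unit $\ell_q$ ball of $\mathbb R^{2n}$.

For a general $w\ne0$, take $k=\lceil\|w\|_1^2/\|w\|_2^2\rceil$. Split $w$ into blocks of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|w\|_2+\|w\|_1/\sqrt k\le2\|w\|_2$. Since $\sqrt k\|w\|_2\le\sqrt2\|w\|_1$, summing over the blocks gives (E3).

For (E4), note that the vertices of $\Omega$ are $h^{-1}\mathbf 1_I$ with $|I|\le dh$. Fix a nonempty such $I$, and let $W_i=h^{-1}\sum_{j\in I}\bar X_{ij}^4$. Lemma B.1, applied to $(X_{ij})_{j\in I}$ with $q=4$, gives a constant $C'$ such that
$$P\{W_i>C'(1+\ell x/h)\}\le e^{-x}\qquad(x>0).$$
Put $C''=(d+2)C'$ and $W_i'=h(W_i-C'')_+/(C'\ell)$. Since $h\ge\ell^2$, we have $P(W_i'>x)\le e^{-(d+1)\ell-x}$ for $x\ge0$. By independence and (A.3),
$$E\exp\Big(\tfrac12\sum_iW_i'\Big)\le\big(1+e^{-(d+1)\ell}\big)^{2n}\le e^\Lambda .$$
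There are at most $p^{dh}$ sets $I$. With probability at least $1-e^{-4t}$, all of them satisfy $\sum_iW_i'\le2\{\Lambda+(dh+4)t\}\le Ch\Lambda$. Thus
$$\sum_i\Big(\sum_j\omega_j\bar X_{ij}^4-C''\Big)_+\le C\ell\Lambda$$
at every vertex of $\Omega$, and hence on all of $\Omega$ by convexity. This gives (E4) with threshold $C''+1$.

**Step 2. Heavy and light covariates.** Fix $v\in\mathcal V$, and write
$$f(x)=\sum_Jv_Jx_J-m_v,\qquad m_v=\sum_Jv_JEX_J .$$
Then $f(X)=Z^Tv$ and $|m_v|\le C\sqrt r$. Define
$$\omega_j=r^{-1/2}\sum_{J\ni j}|v_J|,\qquad H=\{j:\omega_j>1/h\},\qquad\mathcal J_1=\{J:|J\setminus H|\ge2\}.$$
We have $\sum_j\omega_j\le d$. Hence $|H|\le dh$, and the restriction of $\omega$ to $H^c$ belongs to $\Omega$.

Each $J\notin\mathcal J_1$ is a disjoint union $G\cup\{j\}$ with $G\subseteq H$. Fix one such representation for each $J$. Collecting terms gives
$$\sum_{J\notin\mathcal J_1}v_Jx_J=\sum_Gx_G\,w_G^Tx .$$
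There are at most $(dh+1)^{d-1}$ sets $G$, and $\sum_G\|w_G\|_2^2\le\|v\|_2^2\le1/a$. Therefore
$$\sum_G\|w_G\|_1\le\sqrt r,\qquad\sum_G\|w_G\|_2\le C\ell^{d-1}.\tag{A.4}$$

Define
$$f_0(x)=\sum_{J\in\mathcal J}v_J\bar x_J-m_v,\qquad f_1(x)=\sum_{J\in\mathcal J_1}v_J\bar x_J-m_v,\qquad f_2(x)=\sum_G\bar x_G\,w_G^Tx .$$
Truncation changes a monomial only if its largest factor exceeds $M$ in absolute value. Hence
$$\max\{|f-f_0|,\ |f-f_1-f_2|\}\le D(x):=\sqrt r\sum_j\omega_j|x_j|^d1\{|x_j|>M\}.\tag{A.5}$$
For $J\in\mathcal J_1$, apply the arithmetic–geometric mean inequality to two light factors, and bound the other factors by $M$. This gives
$$\sum_{J\in\mathcal J_1}|v_J||\bar x_J|^q\le\sqrt r\,M^{q(d-2)}\sum_{j\notin H}\omega_j|\bar x_j|^{2q},\qquad q=1,2.\tag{A.6}$$

**Step 3. Truncation in the population.** We show that, for $\tau=C\sqrt r\,\ell^{d/2-1}$ with a suitable constant $C\ge1$,
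$$E\min\{f(X)^2,\tau^2\}\ge3/4\qquad\text{for all }v\in\mathcal V.\tag{A.7}$$

By (B.1) and convexity on $\Omega$,
$$E\exp\Big(\frac h{4K^2}\sum_{j\notin H}\omega_jX_j^2\Big)\le2^{dh/2}.$$
Together with (A.6), this gives $|f_1(X)|\le C\sqrt r\ell^{d/2-1}$, except with probability $e^{-h}$.

By (A.4), $\|f_2(X)\|_{L_8}\le C\ell^{2d}$, so $P(|f_2(X)|>\sqrt r)\le C\ell^{16d}r^{-4}$. The choice of $M$ gives $ED(X)\le C\sqrt r\,e^{-3\ell}$, so $P(D(X)>\sqrt r)\le Cr^{-3}$.

By (A.5), we conclude that $P(|f(X)|>\tau)\le Cr^{-3}$. Since $\|f(X)\|_{L_4}\le C\sqrt r$, the Cauchy–Schwarz inequality yields
$$Ef(X)^21\{|f(X)|>\tau\}\le Cr^{-1/2}\le1/4$$
for large $r_0$. As $Ef(X)^2=1$, (A.7) follows.

**Step 4. Comparison of level sets.** Put $\tau_k=2^{-k}\tau$. For large $r_0$, there is $k_*\ge0$ with $\ell^{2d}\le\tau_{k_*}<2\ell^{2d}$. Identify a function with its vector of values at $X_1,\dots,X_{2n}$, and write
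$$F_m(g,u)=\#\{i\le m:|g_i|>u\}.$$
Let $g^{(k)}=f_1$ for $k<k_*$ and $g^{(k)}=f_0$ for $k\ge k_*$. Set
$$\Delta_k=\big[F_{2n}(g^{(k)},\tau_k/2)-4F_n(g^{(k)},\tau_k/8)\big]_+ .$$

We apply Lemma B.2 twice. In both applications, $\xi_i=((\bar X_{iJ})_{J\in\mathcal J},1)$, the entropy parameter is $(d+4)\Lambda$, and $R=C\sqrt r\ge\sqrt r+\sup_{\mathcal V}|m_v|$. Each application fails with probability at most $e^{-4t}$, and its event does not depend on $v$.

For $f_1$, use the top level $\tau/2$ and $V=C\ell^{d-2}$. By (A.6) and (E4), the exceptional set $B$ in the lemma has at most $C\ell\Lambda$ elements. Thus, by (A.3),
$$\sum_{k<k_*}\tau_k^2\Delta_k\le Cr\ell^{d-2}\Lambda\log(e+Cn/\Lambda)+C\tau^2\ell\Lambda\le Cr\ell^{d-1}\Lambda=\frac{Cn}A.\tag{A.8}$$

For $f_0$, use the top level $\tau_{k_*}/2$ and $V=2\sqrt\ell$. Since $M_0^{2d}=\sqrt\ell$,
$$\bar x_J^2\le\sqrt\ell+\sum_{j\in J}\bar x_j^{2d}1\{|x_j|>M_0\}.$$
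Every $i\in B$ therefore satisfies $\sum_j\omega_j\bar X_{ij}^{2d}1\{|X_{ij}|>M_0\}>1$. By (E2), $|B|+\Lambda\le Cn(e^{-cM_0^2}+r^{-1})$. Since $r\sqrt\ell\,\Lambda\le n/\sqrt\ell$, the lemma gives
$$\sum_{k\ge k_*}\tau_k^2\Delta_k\le\frac{Cn\log(e+CA\ell^{5d})}{\sqrt\ell}+Cn\ell^{4d}\big(e^{-c\ell^{1/(2d)}}+r^{-1}\big)=o(n).\tag{A.9}$$

**Step 5. The remainders.** By (E3), (A.4) and $|\bar x_G|\le M^{d-1}$, we can write $(f_2(X_i))_i=y+z$ with
$$\|y\|_\infty\le C\ell^{3d/2-1}\le\tau_{k_*}/32,\qquad\|z\|_2^2\le Cr\ell^{d-1}\Lambda=Cn/A .$$
By (E1), $\tau\sum_iD(X_i)\le Cr\ell^{d-1}\Lambda=Cn/A$.

Put $\delta_i=|z_i|+D(X_i)$. By (A.5), for all $i$ and $k$,
$$|f(X_i)-g^{(k)}(X_i)|\le\tau_k/32+\delta_i .$$
With $E_k=F_{2n}(\delta,\tau_k/32)$, it follows that
$$F_{2n}(f,\tau_k)\le F_{2n}(g^{(k)},\tau_k/2)+E_k\le4F_n(f,\tau_k/16)+\Delta_k+5E_k .\tag{A.10}$$

For every real $u$,
$$\tfrac13\min(u^2,\tau^2)\le\sum_{k\ge0}\tau_k^21\{|u|>\tau_k\}\le\tfrac43\min(u^2,\tau^2).$$
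In particular,
$$\sum_k\tau_k^2E_k\le C\sum_i\{z_i^2+\tau D(X_i)\}\le Cn/A .$$
Multiply (A.10) by $3\tau_k^2$, sum over $k$, and use (A.8) and (A.9). For $A$ and then $r_0$ large enough, we obtain
$$\sum_{i\le2n}\min\{f(X_i)^2,\tau^2\}\le2^{12}\sum_{i\le n}f(X_i)^2+\frac n4\tag{A.11}$$
for all $v\in\mathcal V$ simultaneously, with probability at least $1-6e^{-4t}$.

**Step 6. Removing the second sample.** Suppose that the first sample admits $v\in\mathcal V$ with $\|\mathbb Zv\|_n^2<2^{-14}$. Condition on that sample and fix such a $v$. The right side of (A.11) is then less than $n/2$.

By (A.7), the average $n^{-1}\sum_{i>n}\min\{f(X_i)^2,\tau^2\}$ has mean at least $3/4$. Its variance is at most $\tau^2/n\le C/A$. For large $A$, Chebyshev's inequality shows that it is at least $1/2$ with conditional probability at least $1/2$. In that case (A.11) fails.

The probability that such a $v$ exists is therefore at most $12e^{-4t}\le e^{-t}$.

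Finally, if $|T|\le s$ and $\|v_{T^c}\|_1\le k_0\|v_T\|_1$, then $\|v\|_1\le(1+k_0)\sqrt{s/a}\,\|v\|_\Sigma$. Together with $\|v\|_\Sigma\ge\sqrt a\|v_T\|_2$, this gives the bound on $\kappa(k_0,s)$. ∎

### A.5. Proof of Proposition 3.1

Let $\mathcal V$ be as in Section A.4, and put $\varphi(u)=\min(|u|,1)$. The Paley–Zygmund inequality gives $E\varphi(Z^Tv)\ge9/(32K_4^4)$ on $\mathcal V$.

Let $\epsilon_i$ be independent random signs. Symmetrization, contraction and Fact C.1 with $\alpha=1$ give, for $n\ge t$,
$$E\sup_{v\in\mathcal V}\Big|\frac1n\sum_{i\le n}\varphi(Z_i^Tv)-E\varphi(Z^Tv)\Big|\le4\sqrt r\,E\Big\|\frac1n\sum_{i\le n}\epsilon_iZ_i\Big\|_\infty\le C\sqrt{\frac{rt}n}.$$
By the bounded differences inequality, the supremum exceeds its mean by at most $\sqrt{t/(2n)}$, with probability at least $1-e^{-t}$. Hence $\inf_{\mathcal V}\|\mathbb Zv\|_n\ge1/(8K_4^4)$ when $n\ge CK_4^8rt$. Use this bound in place of Theorem 3.1 in Section A.2. ∎

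## Appendix B: Auxiliary results

### B.1. Large coordinates of a sub-Gaussian vector

**Lemma B.1.** *Let $\xi\in\mathbb R^m$ satisfy $Ee^{u^T\xi}\le e^{K^2\|u\|_2^2/2}$ for all $u$, and let $x>0$. With probability at least $1-e^{-x}$, for all $2\le q\le2d$ and $0\le M_0\le M\le\infty$,*
$$\sum_{j\le m}|\xi_j|^q1\{M_0<|\xi_j|\le M\}\le C\big\{me^{-M_0^2/(64K^2)}+x\min(M^2,x)^{q/2-1}\big\}.$$

*Proof.* Let $|I|=k$, and let $g\sim N(0,I_k)$ be independent of $\xi$. Then
$$E\exp\Big(\frac1{4K^2}\sum_{j\in I}\xi_j^2\Big)=E\exp\Big(\frac1{\sqrt2K}\sum_{j\in I}g_j\xi_j\Big)\le Ee^{\|g\|_2^2/4}=2^{k/2}.\tag{B.1}$$
Let $\xi_1^*\ge\dots\ge\xi_m^*$ be the ordered absolute values. Markov's inequality and a union bound over $I$ give
$$\sum_{j\le k}(\xi_j^*)^2\le4K^2\{3k\log(em/k)+x\}\qquad\text{for all }k\le m,$$
except with probability $e^{-x}\sum_{k\ge1}(\sqrt2e^{-2})^k\le e^{-x}$.

Let $k_0\in\{0,\dots,m\}$ be the largest $k$ with $k\log(em/k)\le x$, where the left side is zero at $k=0$. The squares of the $k_0$ largest entries sum to at most $16K^2x$. Their contribution is therefore bounded by the second term of the claim.

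For $k>k_0$, we have $(\xi_k^*)^2\le16K^2\log(em/k)$. Hence
$$\sum_{k>k_0}\exp\{(\xi_k^*)^2/(32K^2)\}\le\sum_{k\le m}\sqrt{em/k}\le2\sqrt e\,m .$$
Now use $y^q1\{y>M_0\}\le Ce^{-M_0^2/(64K^2)}e^{y^2/(32K^2)}$. ∎

### B.2. Level sets without a bound on the entries

The next lemma combines entropic descent [5], the update of [6], and the classical two-sample argument of Vapnik and Chervonenkis (see [7]). Recall that $F_m(g,u)=\#\{i\le m:|g_i|>u\}$.

**Lemma B.2.** *Let $\xi_1,\dots,\xi_{2n}$ be i.i.d. random vectors in $\mathbb R^N$. Fix $R,V,\tau>0$ and $\Lambda\ge\log(2N+1)$, and put $\tau_k=2^{-k}\tau$. For $w\in\mathbb R^N$, define*
$$g_i=\xi_i^Tw,\qquad B=\Big\{i\le2n:\sum_j|w_j|\xi_{ij}^2>RV\Big\}.$$
*With probability at least $1-e^{-\Lambda}$, for all $w$ with $\|w\|_1\le R$,*
$$\sum_{k\ge0}\tau_k^2\big[F_{2n}(g,\tau_k)-4F_n(g,\tau_k/4)\big]_+\le C\Big\{R^2V\Lambda\log\Big(e+\frac{n\tau^2}{R^2V\Lambda}\Big)+\tau^2(|B|+\Lambda)\Big\},$$
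*where $C$ is an absolute constant.*

*Proof.* Swapping the two members of each pair $(\xi_i,\xi_{n+i})$ independently with probability $1/2$ preserves the joint law. We may therefore fix the vectors and let $F_n$ count over a random set $I$, which contains one uniformly chosen index from each pair.

Put $\Gamma=R^2V$, $\eta_k=\tau_k/(16\Gamma)$ and $b_i=(R\xi_i,-R\xi_i,0)\in\mathbb R^{2N+1}$. Let $b_i^k$ be $b_i$ with its coordinates clipped to $[-1/(2\eta_k),1/(2\eta_k)]$. For a probability vector $\pi$, write $\pi(b)=\sum_j\pi_jb_j$.

**Step 1. A family of sets that does not depend on $w$ or $I$.** A *code* is a finite sequence $\mathbf c=(c_0,\dots,c_k)$ of finite multisets of elements of $\{1,\dots,2n\}\times\{\pm1\}$. It determines a probability vector and a set by
$$\pi^{\mathbf c}_j\propto\prod_{l\le k}\ \prod_{(i,\epsilon)\in c_l}(1+\epsilon\eta_lb_{ij}^l),\qquad U_{\mathbf c}=\{i:|\pi^{\mathbf c}(b_i^k)|>\tau_k/2\}.$$
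Let $\phi(T)=T\log(1+4n/T)+2T+2$, with $\phi(0)=2$, and put $\operatorname{len}(\mathbf c)=\sum_l\phi(|c_l|)$.

The number of multisets of size $T\ge1$ is $\binom{4n+T-1}T\le\{e(1+4n/T)\}^T$. The sum of $e^{-\phi(|c|)}$ over all multisets $c$ is thus at most $\sum_{T\ge0}e^{-T-2}<1/2$. Consequently $\sum_{\mathbf c}e^{-\operatorname{len}(\mathbf c)}\le1$.

For a fixed set $U$, Hoeffding's inequality gives $P(|U\cap I|<|U|/4)\le e^{-|U|/8}$. Take a union bound over the codes with $|U_{\mathbf c}|>8\{\operatorname{len}(\mathbf c)+\Lambda\}$. With probability at least $1-e^{-\Lambda}$, every code satisfies
$$|U_{\mathbf c}|\le4|U_{\mathbf c}\cap I|+8\{\operatorname{len}(\mathbf c)+\Lambda\}.\tag{B.2}$$

**Step 2. Encoding $w$.** Let $\mu=(w^+/R,\ w^-/R,\ 1-\|w\|_1/R)$. Then $g_i=\mu(b_i)$, and $\mu(b_i^2)\le\Gamma$ for $i\notin B$.

Start with the uniform probability vector $\pi$, and go through the levels $k=0,1,\dots$ in order. At level $k$, as long as there are $i\notin B$ and a sign $\epsilon$ with
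$$\epsilon\{\mu(b_i^k)-\pi(b_i^k)\}>\tau_k/8,$$
multiply each $\pi_j$ by $1+\epsilon\eta_kb_{ij}^k$, renormalize, and add $(i,\epsilon)$ to $c_k$.

For $|y|\le1/2$, we have $y-y^2\le\log(1+y)\le y$. Each update therefore decreases the relative entropy $\mathrm{KL}(\mu\|\pi)$ by
$$\mu\big(\log(1+\epsilon\eta_kb_i^k)\big)-\log\big(1+\epsilon\eta_k\pi(b_i^k)\big)\ge\frac{\eta_k\tau_k}8-\eta_k^2\Gamma=\frac{\tau_k^2}{256\Gamma}.$$
The relative entropy is nonnegative and initially at most $\Lambda$. Thus every level terminates, and the numbers $T_k=|c_k|$ satisfy
$$\sum_k\tau_k^2T_k\le256\Gamma\Lambda .\tag{B.3}$$

Clipping at level $k$ changes a number $y$ by at most $\eta_ky^2/2$. At the end of that level, we therefore have
$$|g_i-\pi(b_i^k)|\le\tau_k/32+\tau_k/8<\tau_k/4\qquad(i\notin B).$$
Let $\mathbf c=(c_0,\dots,c_k)$. Outside $B$, the inequality $|g_i|>\tau_k$ implies $i\in U_{\mathbf c}$, and $i\in U_{\mathbf c}$ implies $|g_i|>\tau_k/4$. By (B.2),
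$$F_{2n}(g,\tau_k)-4F_n(g,\tau_k/4)\le5|B|+8\Lambda+8\sum_{l\le k}\phi(T_l).\tag{B.4}$$

**Step 3. Summation.** We have
$$\sum_k\tau_k^2\sum_{l\le k}\phi(T_l)=\frac43\sum_l\tau_l^2\phi(T_l).$$
The function $(x,y)\mapsto x\log(1+y/x)$ is increasing in each argument. It is also concave and homogeneous of degree one, and hence superadditive. By (B.3),
$$\sum_l\tau_l^2T_l\log\Big(1+\frac{4n}{T_l}\Big)\le256\Gamma\Lambda\log\Big(1+\frac{n\tau^2}{48\Gamma\Lambda}\Big).$$
The other terms of $\phi$ contribute at most $C(\Gamma\Lambda+\tau^2)$. Multiplying (B.4) by $\tau_k^2$ and summing over $k$ completes the proof. ∎

## Appendix C: Two quoted facts

**Fact C.1** (Kuchibhotla and Chakrabortty [12, Theorem 3.1]). *Let $0<\alpha\le1$, and let $\xi_1,\dots,\xi_n$ be independent centered random variables with $E\exp(|\xi_i/B|^\alpha)\le2$. For all $u\in\mathbb R^n$ and $x>0$,*
$$P\Big\{\Big|\sum_iu_i\xi_i\Big|>C_\alpha B\big(\|u\|_2\sqrt x+\|u\|_\infty x^{1/\alpha}\big)\Big\}\le2e^{-x}.$$

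**Fact C.2** (Mendelson, Pajor and Tomczak-Jaegermann [14]; see also [9]). *For $0<\delta<1$, the Euclidean unit ball and the unit sphere of $\mathbb R^k$ each contain a $\delta$-net with at most $(1+2/\delta)^k$ points. The net $\mathcal N$ of the ball can be chosen so that the ball is contained in $(1-\delta)^{-1}\operatorname{conv}\mathcal N$.*
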